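# Critical Width and Bad Basins of Deep CNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how wide a deep convolutional neural network (CNN) has to be before its squared loss on $N$ samples is free of bad basins. Nguyen and Hein proved that a layer with $N$ neurons gives a well-behaved loss surface if the next layer is fully connected, and asked whether the next layer may be convolutional. We show that it may not. If $s$ convolutional layers lie between the wide layer and the next fully connected one, the worst-case critical width is $(1-O(1/N))\,N^{2^{s+1}-1}$. This is cubic in $N$ for a single such layer and doubly exponential in $s$. Just below this width we construct sigmoid and softplus CNNs that can fit their labels exactly, yet have a local minimum with positive definite Hessian, linearly independent features and almost constant predictions. The quantity that replaces width is the filter size divided by the number of patches. For a large class of CNNs, with many channels and overlapping patches allowed, this ratio determines the sample size at which bad basins appear, up to a factor depending only on the depth.

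## 1. Introduction

A common explanation for the trainability of neural networks is that width simplifies the loss surface. For fully connected networks trained on $N$ samples, a layer with $N$ neurons followed by layers of non-increasing width removes, under various assumptions, all suboptimal regions enclosed by barriers (Poston et al., 1991; Nguyen & Hein, 2017; Venturi et al., 2019; Nguyen, 2019; Li et al., 2022). Suboptimal local minima survive at every width (Petzka & Sminchisescu, 2021; Ding et al., 2022), but in such wide networks they are degenerate.

Nguyen & Hein (2018) observed that convolutional layers used in practice can have more than $N$ neurons, and proved that such layers generically produce linearly independent features. If the next layer is fully connected, their Theorem 4.5 shows that every critical point with full rank features and weights has zero loss. They left open whether the next layer can also be convolutional, as it usually is in practice.

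**Table 1.** Width and bad basins when $s$ layers separate the wide layer from the next fully connected layer. The constant $c$ does not depend on $N$. For $s=0$, width $N$ is known to suffice.

| $s$ | Bad basins can occur at width | No bad basins from width | Sufficient without weight sharing |
|---|---|---|---|
| 1 | $(N-c)^3$ | $N^3$ | $N^2$ |
| 2 | $(N-c)^7$ | $N^7$ | $N^3$ |
| general | $(N-c)^{2^{s+1}-1}$ | $N^{2^{s+1}-1}$ | $N^{s+1}$ |

Later work does not cover this case. Nguyen et al. (2019) obtain a benign landscape by connecting $N$ hidden neurons directly to the output. Lin et al. (2022) find spurious valleys in wide sparse networks, but need a sparse output layer. Bad local minima are also known for linear CNNs (Kohn et al., 2022) and for the population loss of shallow ReLU CNNs (Brutzkus & Globerson, 2017; Du et al., 2018). We know of no superlinear lower bound on the width for the architectures of Nguyen & Hein (2018).

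In this paper we answer their question in the negative and find the correct width, including the leading constant (Table 1). The upper bound adapts their rank argument. Our main contribution is the matching lower bound. Its local minima are nondegenerate, so they attract gradient flow and persist when the inputs are perturbed. A second construction shows that the same obstruction is present in CNNs with many channels and overlapping patches. The longer proofs are in the appendix.

## 2. Deep Convolutional Neural Networks

We use the model of Nguyen & Hein (2018) without max-pooling. The training data are $X\in\mathbb R^{N\times n_0}$ and $Y\in\mathbb R^{N\times n_L}$. Layer $k\in\{0,\dots,L\}$ has $n_k$ neurons. For $k<L$ it is covered by $P_k$ patches, each an ordered list of $l_k$ distinct neurons. Layer $k+1$ has $T_{k+1}$ filters, which are the columns of $W_{k+1}\in\mathbb R^{l_k\times T_{k+1}}$, so that $n_{k+1}=P_kT_{k+1}$.

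We number neurons, patches and filters from zero. If $f_k^p(x)$ is the vector of values on patch $p$, the pre-activations of the next layer are
$$g_{k+1}(x)_h=\big\langle (W_{k+1})_{:t},f_k^p(x)\big\rangle+(b_{k+1})_h,\qquad h=pT_{k+1}+t .$$
Here $f_0(x)=x$, $f_k=\sigma(g_k)$ for hidden layers, and $f_L=g_L$. Layer $k+1$ is fully connected if $P_k=1$, which we always assume for the output layer.

Stacking the samples as rows gives matrices $F_k$ and $G_k=F_{k-1}U_k+\mathbf 1b_k^T$, where the full weight matrix $U_k$ is linear in $W_k$. The loss is
$$\Phi(\theta)=\tfrac12\|F_L-Y\|_F^2,\qquad \theta=(W_k,b_k)_{k=1}^L .$$
The network is *pyramidal from layer $k$* if $n_k\ge\dots\ge n_L$ and each of $U_{k+1},\dots,U_L$ has full rank for some choice of filters.

**Definition 2.1 (Regular CNN).** A CNN is *regular* if every layer $k<L$ has a stride $d_k$ with $d_k\mid l_k\mid n_k$, such that $P_k=n_k/d_k$ and patch $p$ consists of the neurons $pd_k,\dots,pd_k+l_k-1$ modulo $n_k$.

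This covers fully connected layers, $1\times1$ convolutions, convolutions with disjoint patches and one-dimensional circular convolutions with overlap. For regular CNNs the rank condition above follows from $n_k\ge\dots\ge n_L$, by taking the $t$-th filter to be the $t$-th unit vector.

**Assumption 2.2 (Training data).** No input patch of one sample equals an input patch of another sample.

The next assumption is in force throughout.

**Assumption 2.3 (Activation function).** The function $\sigma$ is real analytic, and

- (a) $\sigma'>0$ and $\lim_{t\to-\infty}\sigma(t)=0$;
- (b) distinct translates of $\sigma$ are linearly independent;
- (c) $1,\sigma,\sigma',\sigma''$ are linearly independent over the polynomials.

**Lemma 2.4.** The sigmoid $1/(1+e^{-t})$ and the softplus $\log(1+e^t)$ satisfy Assumption 2.3.

Since width does not remove degenerate local minima even in fully connected networks, we study basins, in the spirit of Li et al. (2022).

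**Definition 2.5 (Bad basin).** A *bad basin* is a nonempty bounded open set $O$ of parameters with $0<\min_{\overline O}\Phi<\min_{\partial O}\Phi$.

A local minimum is *nondegenerate* if its Hessian is positive definite. If such a minimum has positive loss, then every small ball around it is a bad basin.

## 3. Patch-Wide Layers Remove Bad Basins

A shared filter is applied to $NP_k$ patches in total. The following condition gives it enough coordinates to treat all of them separately.

**Definition 3.1 (Patch-wide layer).** Layer $k$ is *patch-wide* if it has a set $H$ of neurons such that every patch contains at least $N$ neurons of $H$, and no filter coordinate reads a neuron of $H$ in more than one patch.

**Lemma 3.2.** In a regular CNN, layer $k$ is patch-wide if and only if $l_k\ge NP_k$.

Let $\hat F_k\in\mathbb R^{NP_k\times l_k}$ be the matrix with rows $f_k^p(x_i)$. Let $\hat S_k$ be the set of parameters for which $\hat F_k$ has rank $NP_k$ and $U_{k+2},\dots,U_L$ have full rank.

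**Theorem 3.3 (Patch-Wide Layers).** Let Assumption 2.2 hold. Suppose that the hidden layer $k$ is patch-wide and the CNN is pyramidal from layer $k+1$. Then:

1. The complement of $\hat S_k$ has Lebesgue measure zero.
2. Every point of $\hat S_k$ with $\nabla_{W_{k+1}}\Phi=0$ has zero loss.
3. There is no bad basin.

For $k=0$ the same holds for almost every $X$.

For $P_k=1$ the first two statements are those of Nguyen & Hein (2018), and our proof follows theirs. In terms of the number of neurons, the hypothesis is expensive.

**Corollary 3.4.** Let Assumption 2.2 hold and let $k\ge1$. Consider a regular CNN that is pyramidal from layer $k+1$ and whose layer $k+s+1$ is fully connected. If $n_k\ge N^{2^{s+1}-1}$, there is no bad basin.

*Proof.* By Theorem 3.3 it suffices that one of the layers $k,\dots,k+s$ is patch-wide. If none is, Lemma 3.2 gives $n_{k+s}<N$ and
$$n_j\le l_jP_j<NP_j^2\le Nn_{j+1}^2\qquad(k\le j<k+s).$$
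Hence $n_k<N^{2^{s+1}-1}$. ∎

If every patch had its own filters, the proof of Theorem 3.3 could be applied to each patch separately and would need only $l_k\ge N$. The recursion would become $n_j<Nn_{j+1}$, which gives the last column of Table 1. The repeated squaring therefore comes from weight sharing. We show next that it cannot be avoided.

## 4. Bad Basins of Wide CNNs

A *tree CNN* is a regular CNN with one filter per layer, disjoint patches ($d_k=l_k$) and $l_0=1$. Thus $n_L=1$, $P_k=n_{k+1}$ and $n_k=l_k\cdots l_{L-1}$. As in Nguyen & Hein (2018), $S_k$ is the set of parameters for which $F_k,U_{k+2},\dots,U_L$ have full rank.

**Theorem 4.1 (Bad Minima with Linearly Independent Features).** For every $L\ge3$ there is a constant $c_0=c_0(\sigma,L)$ with the following property. Let $Y\in\{0,1\}^N$ have $N_0\ge c_0$ zeros and $N_1\ge c_0$ ones, and let $\varepsilon>0$. Consider a tree CNN with
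$$l_k\le (N_0-3L)P_k\qquad(1\le k<L).$$
Then, for all $X$ in a nonempty open set, $\Phi$ has a nondegenerate local minimum at which $|f_L(x_i)-N_1/N|<\varepsilon$ for all $i$.

If also $l_1\ge 2N+2$, the open set can be chosen so that Assumption 2.2 holds, this local minimum lies in $S_1$, and $\min\Phi=0$.

No critical point has larger loss than the best constant predictor, because $\Phi$ is convex in the output layer. These minima are thus nearly as bad as a critical point can be.

Let $n_s^*(N)$ be the smallest integer that can replace $N^{2^{s+1}-1}$ in Corollary 3.4. Our main result is the following.

**Theorem 4.2 (Critical Width).** For every $s\ge1$ there is $c=c(\sigma,s)$ such that, for all sufficiently large $N$,
$$(N-c)^{2^{s+1}-1}<n_s^*(N)\le N^{2^{s+1}-1}.$$

*Proof.* Apply Theorem 4.1 with $L=s+2$, $N_1=c_0$, $c=c_0+3L$, small $\varepsilon$, and $l_k=(N-c)P_k$ for $1\le k<L$. Then $n_k=(N-c)n_{k+1}^2$ and $n_L=1$, so $n_1=(N-c)^{2^{s+1}-1}$. For large $N$ we have $l_1\ge(N-c)^2\ge2N+2$, so this CNN has a bad basin although it can reach zero loss. The upper bound is Corollary 3.4. ∎

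With two classes of equal size, the same construction gives width $(N/2-3L)^{2^{s+1}-1}$. Theorem 4.5 of Nguyen & Hein (2018) uses one output per class, and the example transfers to that setting.

**Corollary 4.3.** Take a CNN and data as in the second part of Theorem 4.1, but use two outputs with targets $(y_i,1-y_i)$. Then there is still a nondegenerate suboptimal local minimum. If the input and all hidden layers are doubled, there is a critical point in $S_1$ with positive loss.

For sigmoid and softplus, the doubled network meets every hypothesis of their theorem except that layer 2 is convolutional. This settles their open problem.

Tree CNNs have one channel and long filters. Our last result shows that neither feature causes the bad basins. Define the *effective width*
$$\Omega=\max_{0\le k<L}\; l_k/P_k .$$

**Theorem 4.4 (Effective Width).** Consider any regular CNN with $L\ge2$ whose widths $n_0\ge\dots\ge n_L=1$ are powers of two.

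1. If $N\le\Omega$, there is no bad basin, for almost every $X$ and every $Y$.
2. If $N\ge5L4^L\,\Omega$, there is a nondegenerate suboptimal local minimum for all $(X,Y)$ in a nonempty open set.

At fixed depth and kernel size, such a CNN therefore avoids bad basins only if some layer has on the order of $N$ channels for every position at which the next filter is applied. For comparison, the first layer of VGG-16 has about 3.2 million neurons, but it is read by filters of size 576 at 50176 positions. It is not patch-wide for any $N$. Our lower bounds do not apply to VGG itself, which is not a regular pyramidal CNN.

The constructions use three earlier ideas. Choosing residuals that cancel first-order terms and make second-order terms positive is the method of Ding et al. (2022). Our passage to binary labels is an equal-weight quadrature argument in the spirit of Seymour & Zaslavsky (1984). Duplicating neurons, which turns a suitable minimum into a flat plateau, goes back to Fukumizu & Amari (2000); see also Petzka & Sminchisescu (2021) and Ding et al. (2026). The main new step is Lemma E.2. It perturbs the data so that the plateau curves upward in almost $NP_k$ filter directions at once, and it can be iterated through the layers.

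## 5. Conclusion

With shared weights, the number of neurons says little about the loss surface, and the ratio of filter size to number of patches takes its place. Our results are worst-case statements: the data are constructed, the input dimension is as large as the width, and we do not estimate the size of the basins. It remains open how often training from random initialization ends in such a basin.

## A. Tools

We use three standard facts.

- A real analytic function on $\mathbb R^n$ that is not identically zero vanishes only on a null set.
- A real analytic set is a countable union of analytic manifolds (Krantz & Parks, 2002). By the constant rank theorem, if its fibers under a projection to $\mathbb R^b$ have dimension at most $a$, then it has dimension at most $a+b$.
- By the implicit function theorem, a nondegenerate local minimum persists and moves continuously under smooth perturbations.

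**Lemma A.1.** Suppose each of $z_1,\dots,z_N\in\mathbb R^N$ has pairwise distinct entries. Then the vectors $\sigma(z_h+b_h\mathbf 1)$ are linearly independent for almost all $b\in\mathbb R^N$.

*Proof.* By Assumption 2.3(b), each curve $b_h\mapsto\sigma(z_h+b_h\mathbf 1)$ spans $\mathbb R^N$. We can therefore choose $b_1,b_2,\dots$ in turn to obtain independent vectors. Their determinant is analytic in $b$. ∎

Both lower bounds rest on the following construction. By Assumption 2.3(a), $\sigma$ is not concave, so we can fix $t_0$ with $\sigma''(t_0)>0$. Let $\nu\in\{1,2\}$, let $M_1,\dots,M_{L-1}$ be invertible $\nu\times\nu$ matrices, and let $w_1,\dots,w_{L-1}>0$. For $\xi\in\mathbb R^\nu$ define
$$\varphi_0(\xi)=\xi,\qquad \gamma_j=t_0\mathbf 1+w_jM_j\big(\varphi_{j-1}-\varphi_{j-1}(0)\big),\qquad \varphi_j=\sigma(\gamma_j).\tag{1}$$
Each $\varphi_j$ is a local diffeomorphism at $0$. We index components by $\alpha\in\{1,\dots,\nu\}$.

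Let $V_1=E_1$ be the space of affine functions of $\xi$. Writing $V_j^2$ for the span of products of two elements of $V_j$, put
$$V_{j+1}=\mathbb R+\sum_\alpha\Big[\mathbb R\,\sigma(\gamma_j^\alpha)+\sigma'(\gamma_j^\alpha)V_j\Big],$$
$$E_{j+1}=\mathbb R+\sum_\alpha\Big[\mathbb R\,\sigma(\gamma_j^\alpha)+\sigma'(\gamma_j^\alpha)E_j+\sigma''(\gamma_j^\alpha)V_j^2\Big].$$
By induction, $V_j\subseteq E_j$, $\dim V_j\le3(2^j-1)$ and $\dim E_j\le5\cdot4^j$. All integrals below are over $[0,1]^\nu$.

**Lemma A.2.** Choose $w_1,\dots,w_{L-1}$ in turn, each sufficiently large. Then there are linear functionals $\lambda_j$ on $E_j$ with $\lambda_1=0$ and
$$\lambda_{j+1}\Big(c+\sum_\alpha\big[c_\alpha\sigma(\gamma_j^\alpha)+\sigma'(\gamma_j^\alpha)e_\alpha+\sigma''(\gamma_j^\alpha)p_\alpha\big]\Big)=\sum_\alpha\Big[\lambda_j(e_\alpha)+\int p_\alpha\Big]\tag{2}$$
for all $c,c_\alpha\in\mathbb R$, $e_\alpha\in E_j$ and $p_\alpha\in V_j^2$. In particular, $\lambda_j$ vanishes on $V_j$.

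*Proof.* It suffices to show that the representation on the left of (2) is unique. All coefficients lie in the finite-dimensional space $E=E_j+V_j^2$, which does not depend on $w_j$.

Use $u=M_j(\varphi_{j-1}-\varphi_{j-1}(0))$ as local coordinates at $0$. Choose a basis $(e_a)$ of $E$ adapted to the filtration by order of vanishing at $0$. The lowest-order homogeneous Taylor terms $q_a$ of the $e_a$ are then linearly independent.

Substitute $u=t/w_j$. Then $\gamma_j^\alpha=t_0+t_\alpha$, and as $w_j\to\infty$,
$$w_j^{\deg q_a}e_a(t/w_j)\to q_a(t)\quad\text{uniformly on }[0,1]^\nu .$$

The limit functions $q_a(t)$ and $q_a(t)\sigma^{(i)}(t_0+t_\alpha)$, for $i=0,1,2$, are linearly independent. Indeed, take a linear relation and freeze all variables except $t_\alpha$. By Assumption 2.3(c), the polynomial coefficients of the three functions $\sigma^{(i)}(t_0+t_\alpha)$ vanish. This holds for every $\alpha$, so the remaining polynomial vanishes too.

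The Gram determinant of the limit functions is thus nonzero. The same holds before the limit for all large $w_j$, which gives uniqueness. ∎

Dots denote derivatives along a straight line in parameter space.

**Lemma A.3.** Take $w_j$ and $\lambda_j$ as in Lemma A.2. Consider a CNN at a parameter $\theta$ and inputs $x(\xi)$ that are affine in $\xi$. Suppose that every neuron of each hidden layer $j$ has one of the functions $\gamma_j^\alpha$ as its pre-activation. Then every neuron $h$ of a layer $1\le j\le L$ satisfies $\dot g_h\in V_j$, $\ddot g_h\in E_j$ and
$$\lambda_j(\dot g_h)=0,\qquad \lambda_j(\ddot g_h)=\sum_v\pi_{vh}\int\dot g_v^2 .\tag{3}$$
Here $v$ runs over the neurons of layers $1,\dots,j-1$, and $\pi_{vh}$ is the sum of the products of weights along all paths from $v$ to $h$.

*Proof.* In layer 1, $\dot g_h$ is affine in $\xi$ and $\ddot g_h=0$. For $h$ in layer $j+1$, write $U=U_{j+1}$ and note that $\ddot U=0$. Summing over the neurons $v$ of layer $j$,
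$$\dot g_h=\dot b_h+\sum_v\big[\dot U_{vh}\sigma(g_v)+U_{vh}\sigma'(g_v)\dot g_v\big],$$
$$\ddot g_h=\sum_v\big[\sigma'(g_v)(2\dot U_{vh}\dot g_v+U_{vh}\ddot g_v)+U_{vh}\sigma''(g_v)\dot g_v^2\big].$$
This gives both inclusions. By (2), $\lambda_{j+1}(\ddot g_h)=\sum_vU_{vh}\big[\lambda_j(\ddot g_v)+\int\dot g_v^2\big]$, and (3) follows by induction. ∎

## B. Proof of Lemma 2.4

Part (a) is clear. In both cases $\sigma'$ is meromorphic, with poles exactly at the odd multiples $\zeta$ of $i\pi$. Distinct real translates of $\sigma'$ have disjoint sets of poles, which gives (b).

A polynomial relation among $1,\sigma,\sigma',\sigma''$ extends to the half-plane $\operatorname{Re}z<0$. As $z\to\zeta$ from the left, each of these four functions is negligible compared with the next. The coefficient of the last function that occurs in the relation therefore vanishes at every $\zeta$, so it is the zero polynomial. This proves (c). ∎

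## C. Proof of Lemma 3.2

In a patch-wide layer every patch needs $N$ filter coordinates of its own, so $l_k\ge NP_k$.

Conversely, put $\kappa=l_k/d_k$, which divides $P_k$. Cut the layer into $P_k$ blocks of $d_k$ consecutive neurons and mark every $\kappa$-th block. Each patch contains exactly one marked block. Since $d_k\ge NP_k/\kappa$, we can choose $N$ neurons in each marked block so that no offset within a block is used twice. Let $H$ be the set of chosen neurons.

A filter coordinate reads the same offset in every patch, each time in a different block. It therefore meets $H$ in at most one patch. ∎

## D. Proof of Theorem 3.3

**1.** By analyticity it suffices to satisfy each rank condition at one point. For the weight matrices this is assumed.

If the $N$ samples differ on every patch of a layer, then generic filters give each neuron of the next layer $N$ distinct pre-activations. As $\sigma$ is injective, Assumption 2.2 lets us arrange this up to layer $k$. By Lemma A.1 we can choose the biases of $H$ so that, in every patch, the features of the neurons of $H$ have rank $N$.

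Send all other biases of layer $k$ to $-\infty$. In the limit, each column of $\hat F_k$ is supported on the rows of at most one patch, and the rows of each patch have rank $N$. So $\hat F_k$ has rank $NP_k$ in the limit, and hence also for some finite biases. For $k=0$ we choose $X$ with this limit pattern, and conclude that the rank is $NP_0$ for almost every $X$.

**2.** Let $\Delta_j=\partial\Phi/\partial G_j$. Then $\nabla_{W_{k+1}}\Phi=\hat F_k^T\hat\Delta$, where $\hat\Delta\in\mathbb R^{NP_k\times T_{k+1}}$ is a rearrangement of $\Delta_{k+1}$. Hence $\Delta_{k+1}=0$.

For $k<j<L$ we have $\Delta_j=(\Delta_{j+1}U_{j+1}^T)\circ\sigma'(G_j)$, and $U_{j+1}$ has full column rank. By induction, $F_L-Y=\Delta_L=0$.

**3.** Suppose $O$ is a bad basin. By part 1 there is $\theta\in O\cap\hat S_k$ with $\Phi(\theta)<\min_{\partial O}\Phi$. Minimize $\Phi$ over the points of $\overline O$ that agree with $\theta$ outside $W_{k+1}$. The minimizer lies in $O$, so $\nabla_{W_{k+1}}\Phi=0$ there. It also lies in $\hat S_k$, whose definition does not involve $W_{k+1}$. By part 2 its loss is zero, a contradiction. ∎

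## E. Proof of Theorem 4.1

We may assume $\varepsilon<\min(N_0,N_1)/N$. Write $r_i=f_L(x_i)-y_i$ and $I_0=\{i:y_i=0\}$.

For a pair $(X,\theta)$, let $\Lambda_j=\partial\Phi/\partial F_j$. Let $H_j$ be the Hessian of $\langle\Lambda_j,F_j\rangle$ with respect to $(b_1,\dots,b_j)$, where $\Lambda_j$ is held fixed. We call $(X,\theta)$ *$k$-stable* if:

- (i) $\theta$ is a nondegenerate local minimum of $\Phi$;
- (ii) all filter entries are positive, $\sigma''>0$ at all hidden pre-activations, and $|f_L(x_i)-N_1/N|<\varepsilon$ for all $i$;
- (iii) $H_1,\dots,H_k$ are positive definite.

By (ii), all residuals are nonzero, and $r_i>0$ for $i\in I_0$. We start from the *chain*, which has one neuron per layer, and lengthen its filters one at a time from the output towards the input.

**Lemma E.1.** There is $c_0(\sigma,L)$ such that the chain has an $(L-1)$-stable pair whenever $N_0,N_1\ge c_0$.

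*Proof.* Apply Lemma A.2 with $\nu=1$ and $M_j=1$, and let (1) define the hidden layers. Let $J$ be an open interval around $0$ on which $\sigma''(\gamma_j)>0$ for all $j$.

Let $1,m_1,\dots,m_q$ be a basis of $E_L$, where $q\ge2$. Put $m=(m_a)_a$ and $\mu=(\lambda_L(m_a))_a$. The derivatives $m_a'$ are linearly independent on $J$. So there are $\tau_1,\dots,\tau_q\in J$ such that the vectors $m'(\tau_a)$ form a basis of $\mathbb R^q$. The map
$$R(z)=\frac1q\sum_a\big(m(\tau_a+z_a)-m(\tau_a)\big)$$
vanishes at $0$ and has invertible derivative there. Fix a small closed ball around $0$ on which all $\tau_a+z_a$ lie in $J$. There is $\delta>0$ such that every map within $C^1$-distance $\delta$ of $R$ on this ball has a zero in it.

Distribute the samples of class 0 as evenly as possible over the points $\tau_a+z_a$, and those of class 1 over the points $\tau_a$. Give the output layer the weight $w_L>0$, and choose its bias so that $\sum_ir_i=0$. Then $f_L(x_i)=N_1/N+O(w_L)$. Consider the map
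$$z\mapsto\frac{N}{N_0N_1}\sum_ir_i\,m(x_i)-w_L\mu .$$
At $w_L=0$ it is the difference of the two class means of $m$. This is within $\delta/2$ of $R$ once $N_0,N_1\ge c_0$, for a suitable $c_0\ge q$. For every small $w_L>0$ the map therefore has a zero. At this zero (ii) holds, and since $\lambda_L(1)=0$,
$$\sum_ir_i\,e(x_i)=K\lambda_L(e)\quad\text{for all }e\in E_L,\qquad K=w_LN_0N_1/N>0.\tag{4}$$

By (3) and (4), the gradient of $\Phi$ vanishes and
$$\ddot\Phi=\sum_i\dot f_L(x_i)^2+K\sum_{j=1}^{L-1}w_{j+1}\cdots w_L\int\dot g_j^2 .$$
Suppose this is zero. Then $\dot g_j\equiv0$ for all $j<L$. Consequently $\dot b_j+\dot w_jf_{j-1}(x_i)=0$ for all $i$ and all $j\le L$. Each $f_{j-1}$ is injective and the $x_i$ are not all equal, so $\dot\theta=0$. This proves (i).

For (iii), vary only $b_1,\dots,b_j$. By (4) and (2), $\sum_i(\Lambda_j)_i\ddot f_j(x_i)$ is a positive multiple of
$$\lambda_L\big(\sigma'(\gamma_{L-1})\cdots\sigma'(\gamma_{j+1})\ddot f_j\big)=\lambda_{j+1}(\ddot f_j)=\lambda_j(\ddot g_j)+\int\dot g_j^2 .$$
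By (3) this is a combination of $\int\dot g_1^2,\dots,\int\dot g_j^2$ with positive coefficients. It is positive unless $\dot b_1=\dots=\dot b_j=0$. ∎

**Lemma E.2.** Let $1\le k<L$, and suppose that a tree CNN with $l_1=\dots=l_k=1$ has a $k$-stable pair. If $l\le(N_0-3L)P_k$, then the tree CNN obtained by setting $l_k=l$ has a $(k-1)$-stable pair.

*Proof.* Assume $l\ge2$ and put $n=P_k$. In the old network, layers $0,\dots,k$ form $n$ parallel chains. Write $\theta=(\vartheta,\beta)$ with $\beta=(b_1,\dots,b_k)$, and
$$\Phi=\mathcal L\big(\vartheta,F(\vartheta,\beta,X)\big),\qquad F=F_k .$$
Let $(\vartheta^*,\beta^*,X^*)$ be the stable pair and $\Phi^*$ its loss. Put $Q=\langle\Lambda_k,F\rangle$ with $\Lambda_k$ held fixed. All derivatives below are taken at the stable pair.

*Step 1: expanding the new loss.* The new network has $l$ copies of the $n$ chains, with inputs $X_a$ and biases $\beta_a$. Write the filter of layer $k+1$ as $w_{k+1}\omega$ with $\sum_a\omega_a=1$, and keep $w_{k+1}$ in $\vartheta$. These are valid coordinates near any positive filter. The new loss is
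$$\tilde\Phi=\mathcal L\Big(\vartheta,\sum_a\omega_aF(\vartheta,\beta_a,X_a)\Big).$$

Substitute $(\vartheta,\beta_a,X_a)=(\vartheta^*,\beta^*,X^*)+\eta p_a$ with $p_a=(u,v_a,Z_a)$. A bar denotes the $\omega$-weighted mean over $a$. The weighted mean of the values of $F$ equals the value of $F$ at the mean argument, plus $\frac{\eta^2}2\sum_a\omega_aD^2F[p_a-\bar p]+O(\eta^3)$. Hence
$$\tilde\Phi=\Phi^*+\eta D\Phi[\bar p]+\frac{\eta^2}2\Big(D^2\Phi[\bar p]+\sum_a\omega_aD^2Q[p_a-\bar p]\Big)+O(\eta^3).\tag{5}$$

*Step 2: admissible perturbations of the data.* Let $\mathcal Z$ be the space of $Z\in\mathbb R^{N\times n}$ that are supported on the rows $I_0$ and satisfy
$$D_X\Phi[Z]=0,\qquad D_\theta D_X\Phi[Z]=0,\qquad D_\beta D_XQ[Z]=0 .$$
The old network has at most $2Ln$ parameters, so these are at most $1+2Ln+kn\le3Ln$ linear conditions. Therefore
$$\dim\mathcal Z\ge(N_0-3L)n\ge l .$$

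We claim that the quadratic forms
$$B[Z]=D_X^2Q[Z],\qquad C[Z]=D_X^2\Phi[Z]-B[Z]=D_F^2\mathcal L\big[D_XF[Z]\big]$$
are positive definite on $\mathcal Z$. Each entry of $F$ depends only on the corresponding entry of $X$, and by (ii) its first and second derivatives are positive. Moreover, $\Lambda_k$ is positive on the rows $I_0$. This proves the claim for $B$.

For $C$, take $Z\ne0$ and move $F$ along the nonzero direction $D_XF[Z]$, with all parameters fixed. Let primes on $f_L$ and $g_v$ denote derivatives along this line. Then
$$C[Z]=\sum_{i\in I_0}\Big[(f_L')^2+r_i\sum_v\frac{\partial f_L}{\partial f_v}\,\sigma''(g_v)\,(g_v')^2\Big]_{x=x_i},$$
where $v$ runs over the neurons of layers $k+1,\dots,L-1$. All terms are nonnegative by (ii). Since $l_k=1$, some pre-activation of layer $k+1$ has nonzero derivative, and it contributes a positive term. This proves the claim for $C$.

*Step 3: choosing the data.* Let $Z_1,\dots,Z_l\in\mathcal Z$ be the vertices of a simplex that is centered at $0$, regular with respect to $B$, and normalized by $B[Z_a]=1$. Then
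$$\sum_a\omega_aB[Z_a-\bar Z]=1-B[\bar Z].$$
The linear term of (5) vanishes identically. So $\Psi_\eta=2(\tilde\Phi-\Phi^*)/\eta^2$ is analytic in $(\eta,u,v,\omega)$, including at $\eta=0$. By the definition of $\mathcal Z$,
$$\Psi_0=1+\nabla_\theta^2\Phi[(u,\bar v)]+\sum_a\omega_aH_k[v_a-\bar v]+C[\bar Z].$$

The map $\omega\mapsto\bar Z$ is affine and injective, and it vanishes at $\omega=\mathbf 1/l$. All three forms in $\Psi_0$ are positive definite. Hence $\Psi_0$ has a nondegenerate local minimum at $(u,v,\omega)=(0,0,\mathbf 1/l)$. For small $\eta>0$, $\Psi_\eta$ has one nearby. It is a nondegenerate local minimum of the new network on the inputs $X_a=X^*+\eta Z_a$, which gives (i).

As $\eta\to0$, this pair converges to the pair made of $l$ identical copies with $\omega=\mathbf 1/l$. At that limit (ii) holds, and for $j<k$ the new $H_j$ is block diagonal with blocks $H_j/l$. Conditions (ii) and (iii) are open, so the pair is $(k-1)$-stable for small $\eta$. ∎

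**Proof of Theorem 4.1.** Apply Lemma E.1 and then Lemma E.2 for $k=L-1,\dots,1$. This yields a $0$-stable pair for the given CNN. It extends to a continuous family of $0$-stable pairs $(X,\theta(X))$ over an open set of inputs, which proves the first assertion. Now let $l_1\ge2N+2$.

*Full rank.* All $U_j$ have full rank, since the patches are disjoint and the filters are nonzero. We show that $F_1$ has rank $N$ at $\theta(X)$ for almost every $X$ in the open set.

Suppose $c^TF_1=0$ with $c\ne0$. Let $g$ be a column of $G_1$, and let $\delta$ be the column of $\Delta_2$ belonging to the neuron that it feeds. By (ii), $\delta$ has no zero entry. Since $\nabla_{b_1}\Phi=0$,
$$\langle c,\sigma(g)\rangle=0,\qquad\langle\delta,\sigma'(g)\rangle=0.\tag{6}$$

For fixed $c$ and $\delta$, the solutions $g$ of (6) form a set of dimension at most $N-2$. This is clear where the gradients of the two equations are independent. At the other points there is a scalar $t$ with
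$$\delta_i\,(\sigma''/\sigma')(g_i)=t\,c_i\quad\text{for all }i .$$
By Assumption 2.3(c), the analytic function $\sigma''/\sigma'$ is not constant. One coordinate $g_i$ with $c_i\ne0$ determines $t$, and hence all other coordinates up to countably many choices. These points therefore form a set of dimension at most $1\le N-2$.

It follows that the triples $(c,\Delta_2,G_1)$ satisfying (6) in every column form an analytic set of dimension at most $N+Nn_2+(N-2)n_1$. We have $X=(G_1-\mathbf 1b_1^T)/w_1$, where $w_1$ is the scalar filter of layer 1. The exceptional inputs thus lie in a smooth image of a set of dimension at most
$$(N-1)n_1+Nn_2+N+1<Nn_1,$$
where we used $n_1\ge(2N+2)n_2$. So they form a null set.

Choose an input outside this null set whose entries are pairwise distinct. On a neighborhood of it, Assumption 2.2 holds and $\theta(X)\in S_1$.

*Zero loss.* By Lemma A.1, the first layer can be chosen so that the features on its patch $0$ have rank $N$. Choose $W_2$ and $b_2$ so that neuron $0$ of layer 2 has pre-activation $y_i$ on sample $i$. Let all later filters read only their first coordinate, with weight one in the hidden layers. Neuron $0$ of layer $L-1$ then takes two distinct values, one on each class. The output layer can map these to $0$ and $1$. ∎

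## F. Proof of Corollary 4.3

Write the two outputs as $f+e$ and $1-f+e$, where $f$ and $e$ are independent affine readouts of layer $L-1$. The loss becomes $2\Phi+\sum_ie(x_i)^2$, where $\Phi$ is the scalar loss of $f$.

Take the minimum of Theorem 4.1 and set the parameters of $e$ to zero. The Hessian is the direct sum of $2\nabla^2\Phi$ and twice the Gram matrix of $[F_{L-1},\mathbf 1]$. This Gram matrix is itself a diagonal block of $\nabla^2\Phi$, so it is positive definite. This proves the first claim.

Now use the input $[X,X]$, keep the hidden filters and duplicate the hidden biases. If $v$ is the old output weight vector, give $f$ the weights $(v/2,v/2)$ and its old bias. Give $e$ the weights $(v,-v)$ and zero bias.

Then $f$ is unchanged and $e$ vanishes on the data. Every partial derivative of the loss is zero or a multiple of an old partial derivative, so the point is critical and has positive loss. The matrix $U_L$ has rank two, $F_1$ still has rank $N$, and the other weight matrices still have full rank. ∎

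## G. Proof of Theorem 4.4

Part 1 follows from Lemma 3.2 and Theorem 3.3. For part 2, note that all $d_k,l_k,P_k,T_k$ are powers of two, and that $\Omega\ge1$ because $P_{L-1}=1$. We identify the neurons of each layer with a vector space over $\mathbb F_2$ through the binary digits of their indices.

*The parameters.* Put $m_j=n_{j-1}/n_j=d_{j-1}/T_j$. Let filter $t$ of layer $j$ equal $w_j/m_j$ on the coordinates $tm_j,\dots,(t+1)m_j-1$, and zero elsewhere. Neuron $h$ of layer $j-1$ then feeds exactly one neuron with nonzero weight, namely its *parent* $\lfloor h/m_j\rfloor$. The parent map deletes binary digits, so it is linear and surjective.

Set the biases to $t_0$ in layer 1 and to $t_0-w_j\sigma(t_0)$ in every other hidden layer $j$. Put $w_L=1$ and $b_L=0$. The numbers $w_1,\dots,w_{L-1}$ are chosen below.

*Test sets.* Fix a layer $k<L$ and put $\kappa=l_k/d_k$. As in Appendix C, cut the layer into blocks of length $d_k$ and mark every $\kappa$-th block. Choose an $\mathbb F_2$-linear map $\psi$ of maximal rank from the $P_k/\kappa$ marked blocks to the $d_k$ offsets.

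For one representative $a$ of each coset of the image of $\psi$, define a *test set* $A$. It contains, from each marked block $p$, the neuron with offset $\psi(p)\oplus a$. Then:

- there are $\max(1,l_k/P_k)\le\Omega$ test sets in layer $k$, and each is an affine subspace;
- every patch contains exactly one neuron of each test set;
- every filter coordinate reads a neuron of some test set in some patch.

The last property holds because every offset occurs in some test set, and the $\kappa$ patches containing a neuron read it through all $\kappa$ coordinates with its offset. Over all layers there are at most $L\Omega$ test sets.

*The samples.* Given a test set $A$, let $A_0$ be its preimage in the input layer under the parent maps. Let $A_j$ be the image of $A_0$ in layer $j$, so that $A_k=A$. These are affine subspaces. Hence every neuron of $A_j$ has the same fraction $\tau_j\in(0,1]$ of its children in $A_{j-1}$, while neurons outside $A_j$ have none.

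Let the input $x(\xi)$ equal $\xi_2$ on $A_0$ and $\xi_1$ elsewhere. The pre-activations of hidden layer $j$ are then $\gamma_j^2$ on $A_j$ and $\gamma_j^1$ elsewhere, as defined in (1) with
$$M_j=\begin{pmatrix}1&0\\1-\tau_j&\tau_j\end{pmatrix}.$$
Choose $w_1,\dots,w_{L-1}$ in turn, so large that Lemma A.2 applies to all of the finitely many test sets.

For each test set, choose $\dim E_L\le5\cdot4^L$ points $\xi^{(i)}$ such that evaluation at these points is injective on $E_L$. There are then numbers $\rho_i$ with
$$\lambda_L(e)=\sum_i\rho_i\,e(\xi^{(i)})\qquad\text{for all }e\in E_L .$$
Take all the inputs $x(\xi^{(i)})$ as samples. There are at most $5L4^L\Omega\le N$ of them, and we fill up with arbitrary inputs that have $\rho_i=0$. Set $Y=F_L-K\rho$ with $K>0$.

*Nondegeneracy.* By Lemma A.3, the gradient of $\Phi$ vanishes and
$$\ddot\Phi=\sum_i\dot f_L(x_i)^2+K\sum_A\ \sum_{v\text{ hidden}}\pi_v\int\dot g_v^2 .$$
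Here $\pi_v>0$ is the product of the weights on the path of parents from $v$ to the output, and $\dot g_v$ is evaluated on the input family of $A$.

Suppose $\ddot\Phi=0$. Then $\dot g_v\equiv0$ on every family for every hidden neuron. The same holds for the output neuron, because $\dot f_L$ lies in $E_L$ and vanishes at the chosen points.

Take a test set $A$ in layer $k$ and a neuron $h=pT_{k+1}+t$ of layer $k+1$. Let $a$ be the coordinate through which patch $p$ reads its neuron of $A$. Then
$$0\equiv\dot g_h=\dot b_h+\Big(\sum_{a'\ne a}(\dot W_{k+1})_{a't}\Big)\varphi_k^1+(\dot W_{k+1})_{at}\,\varphi_k^2 .$$
Since $\varphi_k$ is a local diffeomorphism, the functions $1,\varphi_k^1,\varphi_k^2$ are linearly independent. Thus $\dot b_h=0$ and $(\dot W_{k+1})_{at}=0$. Every bias and every filter entry is reached in this way, so $\dot\theta=0$ and the Hessian is positive definite.

*Suboptimality.* By (3), the function $\theta\mapsto\langle\rho,F_L(\theta)\rangle$ has positive second derivative in the direction of a hidden bias. So some attainable output vector $o$ has $\langle\rho,o\rangle\ne0$. All multiples of $o$ are attainable by rescaling the output layer, and
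$$\operatorname{dist}(Y,\mathbb Ro)\le\|F_L\|+K\operatorname{dist}(\rho,\mathbb Ro)<K\|\rho\|$$
for large $K$. Our local minimum has loss $K^2\|\rho\|^2/2$, so it is not global. Nondegeneracy and suboptimality both persist under small changes of $(X,Y)$. ∎
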